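# Nonparametric Convex Rounding: Exactly Truthful Auctions from Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex rounding turns the optimum of a concave programme into a truthful-in-expectation mechanism. For combinatorial auctions with matroid rank sum valuations it achieves the optimal approximation ratio $1-1/e$, provided that bidders can report their exact expected values for lotteries. With ordinary value queries these expectations must be sampled, and the known mechanism is only approximately truthful. This paper removes the sampling error. We construct a probabilistic program that, like Nonparametric Hamiltonian Monte Carlo, extends its trace lazily. It flips coins whose biases are *exactly* the solution of a strongly monotone equation, given only noisy evaluations, at polynomial expected cost. We deduce exactly truthful-in-expectation $(1-1/e)$-approximations for combinatorial auctions and public projects. They use only value queries, and they remain exactly truthful when the answers are noisy.

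## 1. Introduction

A combinatorial auction divides $m$ items among $n$ bidders, each of whom has a private valuation on sets of items. A randomised mechanism is *truthful in expectation* if honest reporting maximises every bidder's expected value minus payment, whatever the others report. The designer wants such a mechanism to be efficient and to achieve nearly the largest possible total value, or *welfare*.

Dughmi, Roughgarden and Yan (2011) achieved the ratio $1-1/e$ for *matroid rank sum* (MRS) valuations. These are the nonnegative linear combinations of matroid rank functions, and they include all coverage functions. Their mechanism maximises expected welfare over a fixed family of lotteries, on which that welfare is concave. It needs a *lottery-value oracle*, which returns a bidder's exact expected value for a random set, a sum of $2^m$ terms.

The standard *value oracle* evaluates one set at a time. Sampling then estimates a lottery value accurately, but the proof of truthfulness needs the exact maximiser. Dughmi, Roughgarden, Vondrák and Yan (2011) accordingly obtained a value-query mechanism that is truthful only up to a factor $1-o(1)$. To our knowledge it has remained open whether an exactly truthful value-query mechanism achieves any constant ratio on this class. The best guarantee we know of is $\Omega(\sqrt{\log m/m})$, which holds for all submodular valuations (Qiu and Weinberg, 2024).

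We show that exact truthfulness is compatible with the ratio $1-1/e$ (Theorem 7). Our algorithm grows its trace on demand, as does Nonparametric Hamiltonian Monte Carlo (NP-HMC), due to Mak, Zaiser and Ong (2021). That sampler stores finitely many coordinates of a system of unbounded dimension. When they do not suffice, it creates further coordinates in their initial state and advances them to the present time. Our stochastic optimiser behaves in a loosely similar way. One finite run usually decides the output. Occasionally a test on its residual calls for further runs, which are started from the initial point and advanced for the same number of steps. The maximiser is never computed, yet the outcome is drawn from exactly the maximising lottery.

**Notation.** We write $|u|$ and $|u|_1$ for the Euclidean and $\ell_1$ norms, $\|H\|$ and $\|H\|_F$ for the operator and Frobenius norms, and $[m]=\{1,\dots,m\}$. For a set function $v$, put $\Delta_jv(S)=v(S\cup\{j\})-v(S)$. The *cost* of a run counts queries, arithmetic operations, comparisons, and draws from uniform, Poisson and negative binomial (including geometric) distributions. Exponents written $O(1)$ are absolute constants.

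## 2. Tree Representable Coins

The *trace* of a probabilistic program is the sequence of random values it reads. No proper prefix of a complete trace is complete, so the complete traces form the leaves of a tree, possibly of infinite depth. This is the *tree representability* of Mak et al. We use such trees to represent numbers that we cannot compute.

A **$p$-coin** is a program that terminates almost surely and returns $1$ with probability $p$, and $0$ otherwise. Different calls, or *flips*, are independent. **Coins for $x\in[0,1]^d$** consist of an $x_k$-coin for each $k$. An **estimate** of a quantity always means an unbiased one.

**Example 1 (Working).** Given a $p$-coin with unknown $p\in[1/16,9/16]$, we want a coin for the root $x^*=\sqrt p$ of $G(x)=x^2-p$. Suppose a program flips the given coin at most $N$ times. Summing over its traces shows that its output probability is a polynomial in $p$. Hence no fixed sample size gives the right answer, and the tree must have unbounded depth.

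A bounded estimate is as good as a coin, even if its values lie far outside $[0,1]$.

**Lemma 2.** *Let $B\ge2$ and $0<\tau\le1/2$. Given independent estimates in $[-B,B]$ of an unknown $p\in[\tau,1-\tau]$, one can flip a $p$-coin using at most $300B^2/\tau^2$ estimates in expectation, and $O(1)$ further operations per estimate.*

This follows from known Bernoulli factories (Appendix A).

## 3. Nonparametric Root Sampling

The algorithm takes a noisy equation $G(x)=0$ and provides coins for its solution $x^*$.

**Idea.** Let $y$ be a guess at the root in Example 1. Then
$$x^*=y-\frac{y^2-p}{y+x^*}.$$
The right side involves $x^*$ itself, so estimating it requires recursive calls. However, the recursive factor is multiplied by the residual $y^2-p$, which can be estimated without recursion. We therefore evaluate that factor only with probability proportional to the size of the estimated residual. A better guess makes recursion rarer, while the number of calls made when it does occur stays bounded in expectation. With a good enough guess, the tree of calls is finite.

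**Assumption.** Let $M\ge\max(d,32)$ be a known integer. Let $D\subseteq[1/M,1-1/M]^d$ be compact and convex, with a known point $y_0$ and a Euclidean projection of cost at most $M$. Let $G$ be an $\mathbb R^d$-valued $C^1$ function on a neighbourhood of $D$, with Jacobian $J$. We assume:

1. *Existence.* There is $x^*\in D$ with $G(x^*)=0$.
2. *Strong monotonicity.* $u^\top J(x)u\ge|u|^2/M$ for all $x\in D$ and $u\in\mathbb R^d$.
3. *Noisy access.* Given coins for any $x\in D$, a program `probe` returns estimates $\hat G$ of $G(x)$ and $\hat J$ of $J(x)$ with $|\hat G|\le M$ and $\|\hat J\|_F\le M$. Its expected cost, counting each flip as one operation, is at most $M$.

**Remark 3.** It matters that `probe` needs only coins for $x$, and not the coordinates of $x$. We will run it at points that depend on the unknown $x^*$.

We fix the parameters
$$L=M^5,\qquad K=M^{36},\qquad N=M^{148},$$
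which we have not tried to optimise. We write `coin` for the procedure of Lemma 2 with $B=M^7$ and $\tau=1/M$.

**Truncation.** We run $N$ steps of projected stochastic approximation to obtain $y\in D$. Define the *secant matrix*
$$H_y=\int_0^1J\big((1-t)y+tx^*\big)\,\mathrm dt .$$
Then $G(y)=H_y(y-x^*)$ and $u^\top H_yu\ge|u|^2/M$. Consequently
$$x^*=y-H_y^{-1}G(y),\qquad \|H_y\|\le M,\qquad\|H_y^{-1}\|\le M. \tag{1}$$
This holds for every $y\in D$, so an unlucky run affects only the cost.

**Extend.** We represent the entries of $H_y^{-1}$ by coins with biases
$$q_{ab}(y)=\frac12+\frac{(H_y^{-1})_{ab}}{4M}\in[1/4,3/4],$$
to be supplied by `inverse(y,a,b)`. Given a vector $e$ with $|e|_1\le L$, the subroutine `extend` estimates $(H_y^{-1}e)_a$. It flips one of these coins with probability $|e|_1/L$, and otherwise returns at once.

The coins for $H_y^{-1}$ are built on the same principle, from the identity
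$$H_y^{-1}=Q+H_y^{-1}(I-H_yQ), \tag{2}$$
which holds for every matrix $Q$.

**Putting the pieces together.** In Algorithm 1, `coin(f)` runs `f` afresh whenever it needs an estimate.

*Algorithm 1: Nonparametric root sampling.*

```
def root(a):                          # an x*[a]-coin
    return coin(lambda: rootEstimate(a))

def rootEstimate(a):
    y = y0
    for t in 1..N:
        y = project(y - (M/t) * probe(coins for y).G)
    e = mean of N fresh values of probe(coins for y).G
    return y[a] - extend(e, y, a)

def extend(e, y, a):
    choose c in 1..d with probability |e[c]|/L
    if no index is chosen: return 0
    return L * sign(e[c]) * 2M * (2*inverse(y, a, c) - 1)

def inverse(y, a, b):                 # a q_ab(y)-coin
    return coin(lambda: inverseEstimate(y, a, b))

def inverseEstimate(y, a, b):
    H1, H2 = two means, each of K fresh values of slope(y)
    Q = H1^(-1) if it exists and has Frobenius norm <= 2M^2, else 0
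    e = column b of (I - H2*Q)
    return 1/2 + (Q[a,b] + extend(e, y, a)) / (4M)

def slope(y):                         # an estimate of H_y
    t = uniform(0, 1)
    flip = lambda k: root(k) with probability t, else bernoulli(y[k])
    return probe(flip).J
```

## 4. Correctness

We outline the argument here and give it in full in Appendix B.

**Output distribution.** The length of the trace depends on the values drawn, and the subroutines are valid only if their recursive calls are. As in the analysis of NP-HMC, we pass to an eager program for which everything needed is available in advance. Here this means answering the recursive calls with ideal coins. Identities (1) and (2) show that the eager program is exact.

**Termination.** An estimate for `inverse` asks for an extension with probability at most $K^{-1/2}$, and an estimate for `root` with probability at most $N^{-1/2}$. Neither the bound on the estimates nor the bound on the cost of an extension grows with $N$. So we can choose first $K$ and then $N$ so that each eager program uses at most half an ideal flip on average. The lazy and eager programs then have the same output distribution.

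**Theorem 4.** *Under Assumptions 1–3, `root(a)` terminates almost surely and is an $x^*_a$-coin. Its expected cost is $M^{O(1)}$.*

## 5. Mechanisms

An *outcome* is a tuple $(S_1,\dots,S_n)$ of subsets of $[m]$, drawn from a public feasible family that contains the all-empty tuple. Its welfare is $\sum_iv_i(S_i)$. Valuations are monotone, satisfy $v_i(\emptyset)=0$, and belong to a public class containing the zero valuation.

A **query** $(i,S)$ returns a fresh random number in $[0,v_i([m])]$ with mean $v_i(S)$. The usual value oracle is the noiseless case. The query $(i,[m])$ is necessarily exact, so the mechanism knows $V=\sum_iv_i([m])$.

Partition $[d]$ into blocks, and let $P$ be the set of $x\ge0$ whose sum on each block is at most $1$. The *slacks* $s_1(x),\dots,s_\ell(x)$ are the $d$ coordinates and, for each block, one minus its sum. Thus $\ell\le2d$. Let $P_\tau$ be the set on which all slacks are at least $\tau$.

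**Definition 5.** A **sampleable convex rounding** of size $A\ge\max(n,d,2)$ consists of lotteries $R(x)$, $x\in P$, and a fallback lottery $R_0$, none of which depends on the valuations. For valuations with $V>0$, let $W(x)$ and $W_0$ be their expected welfares divided by $V$. We require:

- **(R1)** $W$ is concave on $P$ and extends to a $C^2$ function on $\mathbb R^d$.
- **(R2)** $W_0\ge1/A$, and $R_0$ can be sampled at cost $A^{O(1)}$.
- **(R3)** Given coins for $x\in P_\tau$, one can sample $R(x)$, and produce estimates in $[-A,A]$ of all first and second partial derivatives of $W$ at $x$, at expected cost $(A/\tau)^{O(1)}$.

**Theorem 6.** *Given a sampleable convex rounding of size $A$ and $\varepsilon\in(0,1)$, there is an exactly truthful-in-expectation mechanism of expected cost $(A/\varepsilon)^{O(1)}$. Its expected welfare is at least $1-\varepsilon$ times that of every $R(x)$. Expected payments and the expected utilities of honest bidders are nonnegative.*

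The proof mixes $R(x)$ with a small, $x$-dependent amount of $R_0$. The maximiser of expected welfare then becomes a well-conditioned interior critical point, to which Theorem 4 applies. This theorem and the next two are proved in Appendix C.

**Combinatorial auctions.** Here the sets $S_i$ must be disjoint. An MRS valuation may have exponentially many terms, and we need no access to them.

**Theorem 7.** *For $n\ge2$ bidders with MRS valuations and $\varepsilon\in(0,1)$, there is an exactly truthful-in-expectation auction of expected cost $(nm/\varepsilon)^{O(1)}$ whose expected welfare is at least*
$$(1-\varepsilon)\big(1-(1-1/n)^n\big)$$
*times the optimum. For $\varepsilon=1/(11n)$ this ratio is at least $1-1/e$.*

**Public projects.** Here all bidders receive the same set, of size at most $k$, where $1\le k\le m$.

**Theorem 8.** *For MRS valuations and $\varepsilon\in(0,1)$, there is an exactly truthful-in-expectation public projects mechanism of expected cost $(nm/\varepsilon)^{O(1)}$ with ratio $(1-\varepsilon)(1-(1-1/k)^k)$. For $\varepsilon=1/(11k)$ this ratio is at least $1-1/e$.*

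For both problems, any constant ratio above $1-1/e$ is NP-hard to achieve, even for explicit coverage valuations and without incentive constraints (Feige, 1998; Khot et al., 2008; see Dughmi, Roughgarden and Yan, 2011).

## 6. Related Work and Conclusion

Convex rounding, its Poisson version for auctions, and the device of regularising within the range of lotteries are due to Dughmi, Roughgarden and Yan (2011). The rounding for public projects is due to Dughmi (2011). Both mechanisms use lottery-value oracles, and our contribution is to dispense with them while keeping exact truthfulness. The rescaling that gives $1-(1-1/n)^n$ follows Feldman, Naor and Schwartz (2011). Some restriction on valuations is necessary: for general submodular valuations, no truthful-in-expectation mechanism achieves a constant ratio with polynomially many value queries (Dughmi and Vondrák, 2011).

Bernoulli factories go back to Keane and O'Brien (1994), and Nacu and Peres (2005) gave fast ones for analytic functions of one coin. Dughmi, Hartline, Kleinberg and Niazadeh (2017) introduced them to mechanism design in order to remove sampling error. They obtain Bayesian incentive compatibility through a sequence of exact softmax choices. Niazadeh, Paes Leme and Schneider (2021) sample vertices of a polytope with marginals prescribed by coins. In Theorem 4, by contrast, the point is given only implicitly, as the solution of a nonlinear system.

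Multilevel randomisation gives unbiased or nearly unbiased estimates of an optimiser (Blanchet and Glynn, 2015; Asi et al., 2021). These lack a bound independent of the bias, so they cannot serve as probabilities. Correcting a linear solve by its sampled residual is an idea of Halton (1962). Our Lemma 11 is a version of the fundamental theorem of perfect simulation (Huber, 2016b), and Anand and Jerrum (2022) use a similar subcritical recursion for spin systems. From Mak et al. (2021) we take the general idea of a trace that is extended on demand; their sampler, like ours, is analysed through an eager counterpart. We do not use their Hamiltonian dynamics.

### Conclusion

A stochastic optimiser whose trace may grow on demand can act exactly according to the optimum, at polynomial expected cost. As a result, value queries suffice for optimal, exactly truthful approximation with MRS valuations. The polynomial has a very large degree, and a practical version remains to be found.

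## Appendix A. Operations on Coins

We use Wald's bound throughout. If a program makes at most $r$ calls in expectation, and each call has expected cost at most $c$ given everything before it, then the calls cost at most $rc$ in expectation.

**Lemma 9** (Huber, 2016a, Theorem 1). *Let $C>1$ and $\eta\in(0,1)$. There is an algorithm that, given a $p$-coin with $Cp\le1-\eta$, flips a $Cp$-coin using at most $9.5C/\eta$ flips in expectation.*

Huber's algorithm performs $O(1)$ other operations per flip.

*Proof of Lemma 2.* Draw an estimate $Y$ and return $1$ with probability $(Y+B)/(2B)$. This is a $(p+B)/(2B)$-coin.

Apply Lemma 9 with $C=2B/(B+1)$ and $\eta=\tau/(B+1)$, and complement the result. This gives a $(1-p)/(B+1)$-coin. Apply Lemma 9 to that coin with $C=B+1$ and $\eta=\tau$, and complement again. This gives a $p$-coin. The expected number of estimates is at most $(19B/\tau)\cdot9.5(B+1)/\tau\le300B^2/\tau^2$. ∎

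**Lemma 10.** *Let $0<\tau\le1/2$.*

1. *Given a $p$-coin with $p\in[\tau,1-\tau]$, and $\gamma\in\{1/2,3/2\}$, one can produce an estimate of $p^{-\gamma}$ in $[0,(2/\tau)^\gamma]$ at expected cost $\tau^{-O(1)}$.*
2. *Given coins for $p_1,\dots,p_k$ with sum in $[\tau,1-\tau]$, put $p_0=1-\sum_{i\ge1}p_i$. One can flip a $p_0$-coin, and draw $i\in\{0,\dots,k\}$ with probability $p_i$, at expected cost $(k/\tau)^{O(1)}$.*

*Proof.* (1) Put $u=\tau/2$ and $z=(1-p)/(1-u)\in[u,1-u]$. If $X$ is a flip of the $p$-coin, then $(1-X)/(1-u)\in[0,2]$ estimates $z$, so Lemma 2 gives a $z$-coin. Draw a negative binomial variable $T$ with generating function
$$\mathbb E\,w^T=\Big(\frac{u}{1-(1-u)w}\Big)^\gamma .$$
Its mean is at most $3/\tau$. The probability that $T$ flips of the $z$-coin all equal $1$ is $(u/p)^\gamma$. Return $u^{-\gamma}$ on this event and $0$ otherwise.

(2) One minus the sum of one flip of each coin estimates $p_0$, so Lemma 2 gives a $p_0$-coin. Now use the Bernoulli race of Dughmi et al. (2017): choose $i\in\{0,\dots,k\}$ uniformly, flip its coin, and return $i$ if the flip is $1$; otherwise repeat. A round returns $i$ with probability $p_i/(k+1)$. So the output has the stated law, after $k+1$ rounds in expectation. ∎

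## Appendix B. Proof of Correctness

### B.1 An Eager Algorithm

Let $(p_a)$ be a finite family of probabilities. Consider a program $F(a)$ that may request flips of the $p_b$-coins, choosing $b$ adaptively. In the *eager* version, an ideal oracle answers each request. In the *lazy* version, a fresh call of the lazy $F(b)$ answers it.

**Lemma 11.** *Suppose that, for every $a$, the eager $F(a)$ is a $p_a$-coin, makes at most $1/2$ requests in expectation, and has expected cost at most $c$. Then the lazy $F(a)$ is a $p_a$-coin of expected cost at most $2c$. The same holds if only operations of a specified kind are counted.*

*Proof.* Let $F_0$ be the oracle. Let $F_{h+1}$ be $F$ with its requests answered by fresh calls of $F_h$. By induction, $F_h(a)$ is a $p_a$-coin for all $h$ and $a$.

Hence, in a run of $F_h(a)$, each invocation of $F$ receives answers with the ideal distribution. Given the history before it starts, it makes at most $1/2$ requests and spends at most $c$ on its own operations, in expectation. The expected number of calls at depth $j\le h$ is therefore at most $2^{-j}$. So $F_h(a)$ has expected cost at most $2c$, and it reaches depth $h$ with probability at most $2^{-h}$.

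Run $F_h(a)$ and the lazy $F(a)$ on the same trace. They agree until the first call at depth $h$. Thus, with probability at least $1-2^{-h}$, the lazy program terminates with the output of $F_h(a)$. Letting $h\to\infty$ shows that it is a $p_a$-coin.

Its cost before the first call at depth $h$ has expectation at most $2c$, and increases to its total cost as $h\to\infty$. Monotone convergence finishes the proof. ∎

We record two facts about Algorithm 1. First, since $M\ge32$, a valid call of `coin` uses at most
$$300M^{16}\le M^{18}/2 \tag{3}$$
estimates in expectation. Second, suppose that $|e|_1\le L$ and that the calls of `inverse` in `extend` are $q_{ac}(y)$-coins. Then `extend(e,y,a)` is bounded in absolute value by $2ML=2M^6$, and its mean is
$$\sum_c\frac{|e_c|}{L}\,L\,\mathrm{sign}(e_c)\,(H_y^{-1})_{ac}=(H_y^{-1}e)_a. \tag{4}$$

### B.2 The Inverse Secant Matrix

**Lemma 12.** *Fix $y\in D$, and answer the calls of `root` in `slope` with ideal coins for $x^*$. Then `inverse(y,a,b)` is a $q_{ab}(y)$-coin. In expectation it uses at most $2M^{55}$ ideal flips and has cost $O(M^{56})$.*

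*Proof.* Write $H=H_y$. Given $t$, the function `flip` provides coins for $(1-t)y+tx^*\in D$. So `slope` returns an estimate of $H$ with Frobenius norm at most $M$, using at most $M$ ideal flips in expectation. The errors $\delta_i=\|H_i-H\|_F$ of the two means satisfy $\mathbb E\delta_i\le M/\sqrt K$.

We check the hypotheses of Lemma 11, treating the calls of `inverse` in `extend` as requests.

*Output.* We have $|e|\le1+2M^3$, so $|e|_1\le M|e|\le L$. The output of `inverseEstimate` is bounded in absolute value by
$$\tfrac12+\frac{2M^2+2M^6}{4M}\le M^7.$$
Since $H_2$ is independent of $Q$, equations (4) and (2) give
$$\mathbb E\big[Q_{ab}+\texttt{extend}(e,y,a)\,\big|\,Q\big]=Q_{ab}+\big(H^{-1}(I-HQ)\big)_{ab}=(H^{-1})_{ab}.$$
So Lemma 2 applies, and the eager program is a $q_{ab}(y)$-coin.

*Requests.* If $\delta_1\le1/(2M)$, then $u^\top H_1u\ge|u|^2/(2M)$ for all $u$. In that case $H_1$ is invertible with $\|H_1^{-1}\|_F\le2M\sqrt d\le2M^2$, and so $Q=H_1^{-1}$. There are now two cases.

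- If $Q=H_1^{-1}$, then $I-H_2Q=(H_1-H_2)Q$, so $|e|\le2M^2(\delta_1+\delta_2)$.
- If $Q=0$, then $\delta_1>1/(2M)$, so $|e|=1\le2M\delta_1$ and the same bound holds.

Therefore $\mathbb E|e|_1\le4M^4/\sqrt K\le L/\sqrt K$. Each estimate makes a request with probability at most $K^{-1/2}=M^{-18}$. By (3), the eager program makes at most $1/2$ requests in expectation.

*Cost.* By Lemma 11, the lazy program is a $q_{ab}(y)$-coin and calls `slope` at most $2\cdot(M^{18}/2)\cdot2K=2M^{54}$ times in expectation. This gives the bound on ideal flips. Each estimate costs $O(KM^2)$ in expectation, apart from its request, which gives the bound on cost. ∎

### B.3 The Root

The next estimate is standard (Nemirovski et al., 2009).

**Lemma 13.** *The point $y$ computed by `rootEstimate` satisfies $\mathbb E|y-x^*|^2\le M^4/N$.*

*Proof.* Let $r_t$ be the mean squared distance to $x^*$ after $t$ steps. Projection onto $D$ does not increase this distance. For every $z\in D$,
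$$(z-x^*)^\top G(z)=(z-x^*)^\top H_z(z-x^*)\ge|z-x^*|^2/M.$$
Expanding the square gives $r_t\le(1-2/t)r_{t-1}+M^4/t^2$. Thus $r_1\le M^4$. For $t\ge2$, induction gives
$$r_t\le M^4\Big(\frac{t-2}{t(t-1)}+\frac1{t^2}\Big)\le\frac{M^4}t.\qquad∎$$

*Proof of Theorem 4.* We apply Lemma 11 to `root`, treating as requests the calls of `root` made by `slope`. In the eager program, Lemma 12 describes every call of `inverse`.

*Output.* In `rootEstimate` we have $|e|_1\le M^2\le L$ and $\mathbb E[e\mid y]=G(y)$. By (4) and (1), the output has conditional mean
$$y_a-(H_y^{-1}G(y))_a=x_a^*.$$
It is bounded in absolute value by $1+2M^6\le M^7$, and $x_a^*\in[1/M,1-1/M]$. So the eager program is an $x_a^*$-coin.

*Requests.* By (1) and Lemma 13,
$$\mathbb E|e|\le\mathbb E|G(y)|+\mathbb E|e-G(y)|\le\frac{M^3+M}{\sqrt N}.$$
Hence $\mathbb E|e|_1\le L/\sqrt N$, and an estimate calls `inverse` with probability at most $N^{-1/2}=M^{-74}$. The bounds in Lemma 12 are uniform in $y$ and in the indices. With (3), the expected number of requests is at most
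$$\frac{M^{18}}2\cdot M^{-74}\cdot2M^{55}=\frac1M\le\frac12 .$$

*Cost.* An eager estimate has expected cost $O(NM)$. By (3) and Lemma 11, the lazy program is an $x_a^*$-coin of expected cost $O(M^{167})$. ∎

## Appendix C. Proofs for the Mechanisms

### C.1 The Reduction

Put
$$\beta(x)=\frac1\ell\sum_{j=1}^\ell\sqrt{s_j(x)}\in[0,1].$$
Let $R_\varepsilon(x)$ be the lottery that draws from $R(x)$ with probability $1-\varepsilon$, draws from $R_0$ with probability $\varepsilon\beta(x)$, and otherwise returns the all-empty outcome. The family $\{R_\varepsilon(x):x\in P\}$ does not depend on the valuations.

For $V>0$, the expected welfare of $R_\varepsilon(x)$ is $V\Phi(x)$, where
$$\Phi(x)=(1-\varepsilon)W(x)+\varepsilon W_0\,\beta(x).$$
This function is continuous and strictly concave, so it has a unique maximiser $x^*$ on $P$.

**Lemma 14.** *We have $\nabla\Phi(x^*)=0$, and $x^*\in P_\tau$ for $\tau=\varepsilon^2/(64A^6)$.*

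*Proof.* Let $c$ be the centre of $P$, whose coordinates on a block of size $b$ equal $1/(b+1)$. All its slacks are at least $1/(2A)$.

Suppose some slack vanishes at $x^*$. Moving to $x^*+t(c-x^*)$ increases the corresponding term of $\Phi$ by a positive multiple of $\sqrt t$, and decreases the other terms by at most $O(t)$. This contradicts maximality. So $x^*$ is interior and $\nabla\Phi(x^*)=0$.

Writing $s_j=s_j(x^*)$, the derivative towards $c$ is
$$0=(1-\varepsilon)\nabla W(x^*)^\top(c-x^*)+\frac{\varepsilon W_0}{2\ell}\sum_j\frac{s_j(c)-s_j}{\sqrt{s_j}}.$$
By concavity, $\nabla W(x^*)^\top(c-x^*)\ge W(c)-W(x^*)\ge-1$. Since $W_0\le1$ and $s_j\le1$, it follows that
$$\frac{\varepsilon W_0}{2\ell}\sum_j\frac{s_j(c)}{\sqrt{s_j}}\le1-\varepsilon+\frac\varepsilon2\le1.$$
Every term is positive, so $\sqrt{s_j}\ge\varepsilon W_0s_j(c)/(2\ell)\ge\varepsilon/(8A^3)$. ∎

*Proof of Theorem 6.* Suppose first that $V>0$.

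*Coins for $x^*$.* Take $D=P_\tau\subseteq[\tau,1-\tau]^d$, $y_0=c$ and $G=-\nabla\Phi$. The set $D$ is a product of shifted, scaled simplices, so projection onto it is done by sorting. Assumption 1 is Lemma 14. We have
$$\nabla\beta=\frac1{2\ell}\sum_js_j^{-1/2}\nabla s_j,\qquad-\nabla^2\beta=\frac1{4\ell}\sum_js_j^{-3/2}\,\nabla s_j\nabla s_j^\top\succeq\frac I{4\ell}.$$
The inequality holds because every coordinate is a slack and is at most $1$. With (R1) and (R2), this gives $J\succeq\varepsilon I/(8A^2)$, which is Assumption 2.

For Assumption 3, suppose we have coins for $x\in D$.

- Lemma 10(2) gives coins for all the slacks, which lie in $[\tau,1-\tau]$.
- Lemma 10(1) then gives bounded estimates of $s_j^{-1/2}$ and $s_j^{-3/2}$.
- Sampling $R_0$ and querying the bidders gives an independent estimate of $W_0$ in $[0,1]$.
- Condition (R3) gives estimates of the derivatives of $W$.

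Substituting these into the formulas for $G$ and $J$ defines `probe`. All bounds and expected costs are $(A/\varepsilon)^{O(1)}$, uniformly in the valuations. So Theorem 4 applies with some $M=(A/\varepsilon)^{O(1)}$.

*Allocation.* An $s_j(x^*)$-flip multiplied by an independent estimate of $s_j(x^*)^{-1/2}$ estimates $\sqrt{s_j(x^*)}$. Averaging over $j$ gives a bounded estimate of $\beta(x^*)\in[\tau/2,1-\tau/2]$, and Lemma 2 gives a $\beta(x^*)$-coin. Using this coin, (R2) and (R3), we draw an outcome $S$ from exactly $R_\varepsilon(x^*)$.

If $V=0$, we draw from $R_\varepsilon(c)$ instead. In both cases the law of $S$ maximises the reported expected welfare over the fixed family.

*Payments.* We use Vickrey–Clarke–Groves payments. For each $i$, rerun the allocation with $v_i$ replaced by zero, obtaining $S^{(i)}$. Use fresh queries to charge bidder $i$ an estimate of
$$\sum_{j\ne i}v_j(S^{(i)}_j)-\sum_{j\ne i}v_j(S_j).$$
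Her expected utility is
$$\mathbb E\Big[v_i(S_i)+\sum_{j\ne i}v_j(S_j)\Big]-\mathbb E\sum_{j\ne i}v_j(S_j^{(i)}),$$
where $v_i$ is her true valuation and the other $v_j$ are as reported.

The second term does not depend on her report. Every report selects a lottery from the fixed family, and the honest report selects one that maximises the first term. So the mechanism is truthful in expectation.

Her honest expected utility is nonnegative because the law of $S^{(i)}$ is in the family and $v_i\ge0$. Her expected payment is nonnegative because that law maximises the welfare of the others. The mechanism runs the allocation $n+1$ times in all. ∎

### C.2 Matroid Rank Sums

MRS valuations are monotone and submodular. They also have the following property, whose short proof we include.

**Lemma 15** (Dughmi, Roughgarden and Yan, 2011). *If $v$ is MRS, the matrix $(\Delta_j\Delta_lv(S))_{j,l\in[m]}$ is negative semidefinite for every $S$.*

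*Proof.* By linearity, we may take $v$ to be a rank function. The entry $\Delta_lv(S\cup\{j\})-\Delta_lv(S)$ equals $-1$ if $l$ is spanned by $S\cup\{j\}$ but not by $S$, and equals $0$ otherwise. By the exchange property, the first case holds exactly when $j$ and $l$ lie outside the span of $S$, and $S\cup\{j\}$ and $S\cup\{l\}$ have the same span. This is an equivalence relation on the elements outside the span of $S$. The matrix is therefore $-\sum_C\mathbf 1_C\mathbf 1_C^\top$, summed over its classes $C$. ∎

### C.3 Combinatorial Auctions

*Proof of Theorem 7.* Use coordinates $x_{ij}$, with one block for each item $j$, and put
$$\sigma=n\log\frac n{n-1}\in[1,2].$$
The lottery $R(x)$ gives item $j$ to bidder $i$ with probability $p_{ij}=1-e^{-\sigma x_{ij}}$, independently over items. For $\tau\ge0$ and $x\in P_\tau$, Jensen's inequality gives
$$\sum_ip_{ij}\le n\big(1-e^{-\sigma(1-\tau)/n}\big)=n-(n-1)e^{\sigma\tau/n}\le1-\tau/2. \tag{5}$$
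Taking $\tau=0$ shows that $R(x)$ is well defined on $P$.

The fallback $R_0$ gives all items to a uniformly random bidder, so $W_0=1/n$. We take $A=8nm$, and (R2) holds.

*Condition (R1).* The set $S_i$ contains each $j$ independently with probability $p_{ij}$. For any set function $f$, the expectation $\mathbb Ef(S_i)$ is a polynomial in the $p_{ij}$. Since $\partial p_{ij}/\partial x_{ij}=\sigma(1-p_{ij})$,
$$\frac{\partial}{\partial x_{ij}}\mathbb Ef(S_i)=\sigma\,\mathbb E\Delta_jf(S_i).$$
Applying this twice gives
$$\frac{\partial W}{\partial x_{ij}}=\frac\sigma V\,\mathbb E\Delta_jv_i(S_i),\qquad\frac{\partial^2W}{\partial x_{ij}\partial x_{il}}=\frac{\sigma^2}V\,\mathbb E\Delta_j\Delta_lv_i(S_i). \tag{6}$$
Mixed derivatives between different bidders vanish. Lemma 15 now gives concavity.

*Condition (R3).* Flip the $x_{ij}$-coin a $\mathrm{Poisson}(\sigma)$ number of times, and report whether any flip is $1$. This is a $p_{ij}$-coin. For $x\in P_\tau$, the sum $\sum_ip_{ij}$ is at least $1-e^{-\tau}\ge\tau/2$, and at most $1-\tau/2$ by (5). So Lemma 10(2) assigns each item with the right probabilities. Given a draw from $R(x)$, at most four queries estimate each derivative in (6), with absolute value at most $2\sigma^2\le8$.

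*Welfare.* Let $(O_i)$ be an optimal allocation, and let $x$ be its indicator vector. Under $R(x)$, bidder $i$ receives each item of $O_i$ independently with probability
$$\alpha=1-e^{-\sigma}=1-(1-1/n)^n.$$
Telescoping over the items and using submodularity,
$$\mathbb Ev_i(S_i)=\alpha\sum_{j\in O_i}\mathbb E\Delta_jv_i(S_i\cap[j-1])\ge\alpha\sum_{j\in O_i}\Delta_jv_i(O_i\cap[j-1])=\alpha\,v_i(O_i).$$
Theorem 6 gives the ratio $(1-\varepsilon)\alpha\ge\alpha-\varepsilon$. Finally, for every $n\ge1$,
$$(1-1/n)^n\le e^{-1-1/(2n)}\le\frac1e\Big(1-\frac1{4n}\Big)\le\frac1e-\frac1{11n}. \tag{7}$$
This proves the last claim. ∎

### C.4 Public Projects

*Proof of Theorem 8.* Put $v=\sum_iv_i$, which is MRS, and use a single block $x_1,\dots,x_m$. A *draw* returns project $j$ with probability $x_j$, and nothing with the remaining probability. Let $T_h$ be the set returned by $h$ independent draws. The lottery $R(x)$ chooses $T_k$.

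The fallback $R_0$ chooses one project uniformly, so $W_0\ge1/m$ by submodularity. We take $A=2nm^2$, and (R2) holds.

*Conditions (R1) and (R3).* The function $W$ is a polynomial. Differentiating the law of each draw gives
$$\frac{\partial W}{\partial x_j}=\frac kV\,\mathbb E\Delta_jv(T_{k-1}),\qquad\frac{\partial^2W}{\partial x_j\partial x_l}=\frac{k(k-1)}V\,\mathbb E\Delta_j\Delta_lv(T_{k-2}),$$
where the second derivatives are zero if $k=1$. Lemma 15 gives (R1). Lemma 10(2) performs the draws, and at most $4n$ queries estimate each derivative with absolute value at most $2k^2\le A$. This gives (R3).

*Welfare.* By monotonicity there is an optimal set $O$ of size exactly $k$. Let $x$ be uniform on $O$. For every set $T$, monotonicity and submodularity give
$$\frac1k\sum_{j\in O}\Delta_jv(T)\ge\frac{v(O)-v(T)}k.$$
By induction on the number of draws, $v(O)-\mathbb Ev(T_k)\le(1-1/k)^kv(O)$. Theorem 6, together with (7) for $k$ in place of $n$, completes the proof. ∎
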